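# A One-Identity Proof of Declining Explanatory Power in Bipartite Belief Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Search can bound diagnostic probabilities in a large belief net provided that the hypotheses it skips can be bounded too. Henrion's TopN algorithm does this through the declining MEP theorem: with independent diseases and negative product synergy, the marginal explanatory power of a set of diseases cannot grow as the hypothesis it extends grows. Here the theorem is read off from one application of Bayes' rule in odds form, with the added diseases treated as a single block. The proof allows zero probabilities and does not assume positive influences. The noisy OR case follows from one linear relation, and the product bounds used in the search follow by excluding one disease at a time.

## 1 INTRODUCTION

A diagnostic belief net with $n$ binary diseases has $2^n$ complete hypotheses, of which a search can visit only a few. The TopN algorithm (Henrion, 1990, 1991) controls the rest by means of *marginal explanatory power* (MEP), the factor by which adding diseases multiplies the posterior probability of a hypothesis. The central result of Henrion (1991), Theorem 1b, is that this factor declines as the hypothesis grows.

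There are two established routes to this result. Henrion (1991) divides one MEP by the other and splits the four resulting joint probabilities into likelihoods and priors. He then expands three of the priors as products of disease odds and cancels them. The other route is through log-submodular distributions (see Djolonga & Krause, 2014): the log prior is modular, each log likelihood is submodular, and submodularity is preserved by sums. For noisy ORs, submodularity can be derived from the concavity of $\log(1-e^{-t})$, the property exploited by Jaakkola and Jordan (1999).

The closest ideas to those used here come from work on explaining away. Henrion and Druzdzel (1990) use Bayes' rule to show that product synergy determines the sign of the influence between two independent causes. Agosta (1991) considers the likelihood ratio seen by one cause as the other varies, and shows that priors do not affect the sign of the synergy. Yuan, Lim and Lu (2011) describe explaining away by conditional Bayes factors. The synergies of the noisy OR, for present and absent findings, are also known (Agosta, 1991; Druzdzel & Henrion, 1993).

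This paper applies the likelihood ratio view to a whole block of diseases. The prior then enters as one constant, so the four-way ratio, the product expansions and the cancellation all disappear, and no logarithms are needed. Henrion's proof is already short and rests on the same two facts, independence and synergy, so the gain is one of economy and not a new principle. I first set out the model and notation. I then prove the theorem and its noisy OR case, and finally derive the bounds on extensions. Theorems are numbered as in Henrion (1991), but no result of that paper is assumed.

## 2 BIPARTITE DIAGNOSTIC NETWORKS

The network has a finite set $\Delta$ of binary diseases and a layer of binary findings, with arcs only from diseases to findings.

**Assumption 1 (MID):** Under the prior, the diseases are mutually independent.

**Assumption 2 (CIF):** Once the state of every disease is fixed, the findings are mutually independent.

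**Assumption 3 (LNOG):** Each link from a present disease to a finding fires with a fixed probability, as does the finding's leak. These events are independent, and the finding is present exactly when at least one of them occurs.

**Definition 1 (BN2O):** A network is BN2O if it meets all three assumptions.

## 3 NOTATION

For a set of diseases $x$, let $X$ be the event that all of them are present and $\overline X$ the event that all are absent. Juxtaposition means conjunction. The *prior odds* of the block $x$ are

$$O(X)=P(X)/P(\overline X).$$

The *complete hypothesis* $\underline S$ says that the diseases present are exactly those in $s$. Thus $\underline{XS}$ corresponds to $x\cup s$, and $\underline H_0$ to the empty set $h_0$. A disease $d$ is identified with the set $\{d\}$.

The evidence is $F=F_1\cdots F_m$, where the *observations* $F_i$ record the values, present or absent, of distinct findings. The network's tables give a likelihood

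$$L_i(s)=P(F_i\mid \underline S)$$

for every $s\subseteq\Delta$.

## 4 MARGINAL EXPLANATORY POWER

**Definition 2 (MEP):** Whenever $P(\underline S\,F)>0$, the marginal explanatory power of $x$ with respect to $s$ is

$$\mathrm{MEP}(X,S)=\frac{P(\underline{XS}\mid F)}{P(\underline S\mid F)}. \qquad [1]$$

Inequalities between MEPs are asserted whenever both sides are defined. The first version of the theorem is due to Henrion (1990).

**Theorem 1a (declining MEP, noisy OR):** In a BN2O network with any evidence, for all disease sets $h,g$ and every disease $d\notin h\cup g$,

$$\mathrm{MEP}(D,H)\ \ge\ \mathrm{MEP}(D,HG). \qquad [2]$$

This will follow from the general version, to which we now turn.

## 5 PRODUCT SYNERGY AND THE MEP THEOREM

**Definition 3 (NPS):** An observation $F_i$ has *negative product synergy* if, for all disease sets $x$ and $z\subseteq s\subseteq\Delta\setminus x$,

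$$\frac{L_i(x\cup s)}{L_i(s)}\ \le\ \frac{L_i(x\cup z)}{L_i(z)}. \qquad [3]$$

If a denominator is zero, [3] is read with the denominators cleared.

This is Henrion's $n$ cause condition, with $s=y\cup z$. His class BN2NPS requires MID, CIF and NPS, together with positive influence of diseases on findings. The last requirement is not needed.

**Theorem 1b (declining MEP):** Assume MID and CIF, and let each observation have NPS. Then for all disease sets $y,z$ and every set $x$ of further diseases, that is, with $x\cap(y\cup z)=\varnothing$,

$$\mathrm{MEP}(X,Z)\ \ge\ \mathrm{MEP}(X,YZ). \qquad [4]$$

**Proof:** Let $s$ be $z$ or $y\cup z$. The hypotheses $\underline{XS}$ and $\underline S$ agree outside $x$, so by independence their priors are in the ratio $O(X)$. Bayes' rule and CIF give

$$\mathrm{MEP}(X,S)=O(X)\prod_{i=1}^m\frac{L_i(x\cup s)}{L_i(s)}. \qquad [5]$$

By [3], none of these nonnegative factors increases when $s$ grows from $z$ to $y\cup z$. QED.

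Zero probabilities need no separate treatment, since $P(\underline S\,F)>0$ makes every denominator in [5] positive.

**Proof of Theorem 1a:** It suffices to verify [3]. Given that the diseases in $x$ are present, let $c$ be the probability that at least one of their links to the $i$th finding fires. For $s$ disjoint from $x$,

$$L_i(x\cup s)=\begin{cases}c+(1-c)L_i(s)&\text{if the finding is observed present,}\\ (1-c)L_i(s)&\text{if it is observed absent.}\end{cases} \qquad [6]$$

In the second case [3] is an equality. In the first, clearing denominators reduces it to $cL_i(z)\le cL_i(s)$, which holds because more diseases supply more links. QED.

Two conventions that are implicit in Henrion's proof are explicit in Theorem 1b. Neither costs any strength, since the conclusion is false without them.

*The added diseases are new.* Members of $x\cap z$ are harmless, as deleting them from $x$ changes neither side of [4]. But for $x=y=\{d\}$ and $z=\varnothing$, [4] would say $\mathrm{MEP}(D,H_0)\ge1$. This fails for an unlinked disease with prior below $1/2$. If [3] is assumed for overlapping sets as well, then [5], with the odds of $x\setminus s$ as its first factor, gives the correct form for arbitrary $x,y,z$:

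$$\mathrm{MEP}(X,Z)\ \ge\ O(U)\,\mathrm{MEP}(X,YZ),\quad\text{where } u=(x\cap y)\setminus z.$$

*Synergy refers to the value observed.* Take two diseases $d,e$ with priors $1/2$. Let a finding be present with probability $1/2$ if neither disease is present, and $3/4$ otherwise. The influences are positive, and the presence of the finding has NPS. Yet if the finding is observed absent, $\mathrm{MEP}(D,H_0)=1/2<1=\mathrm{MEP}(D,E)$.

## 6 BOUNDS ON THE EXTENSIONS OF A HYPOTHESIS

Keep the assumptions of Theorem 1b, and suppose $P(\underline H_0F)>0$. The *relative probability* of an event $A$ is $R(A)=P(AF)/P(\underline H_0F)$. Fix disjoint disease sets $h,g$ with $R(\underline H)>0$. The search needs bounds on $R(H\overline G)$, the total relative probability of the extensions of $h$ that avoid $g$.

The three results below are Henrion's. The first is also an instance of the modular bounds on partition functions studied by Djolonga and Krause (2014).

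**Theorem 2 (UB1):**

$$R(H\overline G)\ \le\ R(\underline H)\prod_{d\notin h\cup g}\,[1+\mathrm{MEP}(D,H)]. \qquad [7]$$

**Proof:** Let $d\notin h\cup g$, and let $s\supseteq h$ avoid $g\cup\{d\}$. If $R(\underline S)>0$, Theorem 1b gives

$$R(\underline{DS})\le \mathrm{MEP}(D,H)\,R(\underline S).$$

If $R(\underline S)=0$, then either $P(\underline S)=0$ or some $L_i(s)=0$. In the first case MID gives $R(\underline{DS})=0$, and in the second so does [3] with $z=h$, so the inequality still holds. Add $R(\underline S)$ to both sides and sum over $s$:

$$R(H\overline G)\ \le\ [1+\mathrm{MEP}(D,H)]\;R(H\overline G\,\overline D). \qquad [8]$$

Now move $d$ into $g$, and repeat until only $\underline H$ remains. QED.

Call the evidence *positive* if each $L_i(s)$ is nondecreasing in $s$. This is the case when influences are positive and all observed findings are present.

**Theorem 3 (LB2):** For positive evidence,

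$$R(H\overline G)\ \ge\ R(\underline H)\prod_{d\notin h\cup g}\frac1{1-P(D)}. \qquad [9]$$

**Proof:** Adding $d$ to $s$ multiplies the prior by $O(D)$ and does not reduce the likelihood, so $R(\underline{DS})\ge O(D)R(\underline S)$. Summing as before,

$$R(H\overline G)\ \ge\ [1+O(D)]\;R(H\overline G\,\overline D). \qquad [10]$$

Repeat, and use $1+O(D)=1/(1-P(D))$. QED.

The condition on the evidence cannot be dropped, even for BN2O. With one disease of prior $1/2$, one link of probability $1/2$, the finding absent and $h=g=\varnothing$, the two sides of [9] are $3/2$ and $2$.

**Theorem 4 (factoring independents):** For positive evidence, let $w$ be the set of diseases $d\notin h\cup g$ with $P(F\mid\underline{DH})=P(F\mid\underline H)$. Then

$$R(H\overline G)=R(H\overline G\,\overline W)\prod_{d\in w}\frac1{1-P(D)}. \qquad [11]$$

**Proof:** For $d\in w$, [5] gives $\mathrm{MEP}(D,H)=O(D)$, so [8] and [10] combine to an equality. Apply it to each member of $w$ in turn. QED.

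## CONCLUSIONS

Marginal explanatory power is a constant times a product of likelihood ratios, and negative product synergy says that each of those ratios declines. This is the whole proof of the MEP theorem.

The identity also bears on dependences among diseases, a direction raised by Henrion (1991). For a general prior, the first factor of [5] becomes $P(\underline{XS})/P(\underline S)$, and the proof needs only that this does not increase with $s$. Suppose, for example, that an independent prior is conditioned on mutual exclusions among diseases, or on a limit to their number. The factor then equals the original odds $O(X)$ while $x\cup s$ is permitted and is zero thereafter, so Theorem 1b continues to hold.

### References

Agosta, J.M. (1991) "'Conditional inter-causally independent' node distributions, a property of 'noisy-or' models", *Proc. Seventh Conference on Uncertainty in AI*. arXiv:1303.5704.

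Djolonga, J. & Krause, A. (2014) "From MAP to marginals: Variational inference in Bayesian submodular models", *Advances in Neural Information Processing Systems 27*.

Druzdzel, M.J. & Henrion, M. (1993) "Intercausal reasoning with uninstantiated ancestor nodes", *Proc. Ninth Conference on Uncertainty in AI*. arXiv:1303.1492.

Henrion, M. (1990) "Towards efficient probabilistic diagnosis in multiply connected belief networks", in R.M. Oliver & J.Q. Smith (eds.), *Influence Diagrams, Belief Nets, and Decision Analysis*, Wiley. Cited as reported in Henrion (1991).

Henrion, M. (1991) "Search-based methods to bound diagnostic probabilities in very large belief nets", *Proc. Seventh Conference on Uncertainty in AI*. arXiv:1303.5721.

Henrion, M. & Druzdzel, M.J. (1990) "Qualitative propagation and scenario-based approaches to explanation of probabilistic reasoning", *Proc. Sixth Conference on Uncertainty in AI*. arXiv:1304.1082.

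Jaakkola, T.S. & Jordan, M.I. (1999) "Variational probabilistic inference and the QMR-DT network", *J. of Artificial Intelligence Research*, 10. arXiv:1105.5462.

Yuan, C., Lim, H. & Lu, T.-C. (2011) "Most relevant explanation in Bayesian networks", *J. of Artificial Intelligence Research*, 42. arXiv:1401.3893.
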